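# A Short Convergence Proof for the Count Sketch Maximal Weighted Residual Kaczmarz Method with Oblique Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li and Zhang (Adv. Pure Math., 12, 260-270) bounded the convergence rate of the count sketch maximal weighted residual Kaczmarz method with oblique projection (CS-MWRKO) for a consistent linear system in $n$ unknowns. Their bound holds with probability at least $1-\delta$ when the sketch has at least $(n^2+n)/(\delta\varepsilon^2)$ rows, where $0<\delta,\varepsilon<1$. We give a short proof from first principles, including the embedding property of the sketch. That property follows by multiplying one variance bound by the dimension of a space of symmetric matrices. A single induction then covers all steps of the method. Under the same assumptions, the proof yields $1-\varepsilon$ in place of the factor $(1-\varepsilon)^2$ in the original rate.

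## Keywords

Count Sketch, Oblique Projection, Kaczmarz Method, Subspace Embedding, Convergence Rate

## 1. Introduction

Let $A\in\mathbb{R}^{m\times n}$ be nonzero, let $b\in\mathbb{R}^m$, and suppose that the system

$$Ax=b \tag{1.1}$$

has a solution. The Kaczmarz method approaches a solution by projecting onto the hyperplane of one equation at a time. Strohmer and Vershynin [1] proved linear convergence in expectation when the equations are sampled in proportion to their squared row norms.

The maximal weighted residual Kaczmarz (MWRK) method of McCormick [2] always takes the farthest hyperplane. Du and Gao [3] estimated its rate. When $m$ is much larger than $n$, the search for this hyperplane is expensive, and Zhang and Li [4] proposed the CS-MWRK method, which first compresses the system by a count sketch [5] [6]. Clarkson and Woodruff [7] had shown that a count sketch with enough rows nearly preserves all norms in a fixed subspace. Nelson and Nguyen ([8], Theorem 3) and Meng and Mahoney ([9], Theorem 1) simplified that result by a second moment calculation.

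Li, Wang, Bao and Liu [10] introduced an oblique step that satisfies two successive equations at once, an idea related to the two-subspace method of Needell and Ward [11]. Wang, Li, Bao and Liu [12] combined it with the greedy rule to obtain the MWRKO method. Su, Han, Zeng and Xie [13] analyzed a closely related greedy method and explained that the oblique step is an orthogonal projection onto the intersection of two hyperplanes. Zhang, Li and Zhang [14] applied MWRKO to the sketched system and proved a rate for the resulting CS-MWRKO method ([14], Theorem 2.5). Their proof imports four lemmas, covering the embedding, the singular values and row space of the sketched matrix, and several identities for the iterates. It then treats the first, second and later steps separately.

We prove that theorem, with the same sketch size and success probability, without invoking any of these results. The embedding is obtained by a dimension count, in which $n^2+n$ appears as twice the dimension of the symmetric $n\times n$ matrices. The singular values and row space of the sketched matrix are not needed, and one induction replaces the identities and the three cases. Remark 2.3 identifies the ingredients taken from earlier work.

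Section 2 states the method and contains the whole proof. Section 3 gives two examples on the sharpness of the result, and Section 4 concludes.

We write $[d]=\{1,\dots,d\}$. The symbols $R(G)$, $N(G)$ and $\sigma_{\min}(G)$ denote the range, null space and smallest nonzero singular value of a matrix $G$, and $P_V$ is the orthogonal projection onto a subspace $V$. Vectors carry the Euclidean inner product and norm $\|\cdot\|_2$. Matrices carry the inner product $\langle G,H\rangle=\operatorname{tr}(G^{\mathrm T}H)$ and norm $\|\cdot\|_F$.

## 2. The Count Sketch Maximal Weighted Residual Kaczmarz Method with Oblique Projection

A *count sketch* $S\in\mathbb{R}^{d\times m}$ has a single nonzero entry in each column $p$, namely $\xi_p$ in row $h(p)$. The signs $\xi_p$ are uniform on $\{-1,1\}$, the positions $h(p)$ are uniform on $[d]$, and all these variables are independent. We state the method of [14] with a dummy zero row, so that its first step needs no separate formula.

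**Algorithm 1.** The CS-MWRKO method

1. Input $A$, $b$, $d$ and $x^0$.
2. Draw a count sketch $S\in\mathbb{R}^{d\times m}$. Form $\tilde A=SA$, with rows $\tilde a_i^{\mathrm T}$, and $\tilde b=Sb$. Put $\tilde M(i)=\|\tilde a_i\|_2^2$, $\tilde a_0=0$ and $i_0=i_{-1}=0$.
3. For $k=0,1,2,\dots$, repeat steps 4 to 7.
4. Compute $\tilde r^k=\tilde b-\tilde Ax^k$. If $\tilde r^k=0$, or a chosen stopping criterion is met, output $x^k$ and stop.
5. Among the nonzero rows, choose $i_{k+1}$ to maximize $|\tilde r^k_i|/\|\tilde a_i\|_2$.
6. Let $w^k$ be the component of $\tilde a_{i_{k+1}}$ orthogonal to $\tilde a_{i_k}$.
7. Set $x^{k+1}=x^k+\tilde r^k_{i_{k+1}}\,w^k/\|w^k\|_2^2$.

Thus $w^0=\tilde a_{i_1}$, while for $k\ge1$,

$$w^k=\tilde a_{i_{k+1}}-\frac{\langle\tilde a_{i_k},\tilde a_{i_{k+1}}\rangle}{\tilde M(i_k)}\,\tilde a_{i_k}.$$

These are the directions used in [14]. Skipping zero rows and stopping at a zero residual only exclude expressions of the form $0/0$.

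One lemma is needed. Its statement is known [8] [9].

**Lemma 2.1.** Let $0<\delta,\varepsilon<1$, and let $S$ be a count sketch with $d\ge(n^2+n)/(\delta\varepsilon^2)$ rows. With probability at least $1-\delta$,

$$(1-\varepsilon)\|Ax\|_2^2\le\|SAx\|_2^2\le(1+\varepsilon)\|Ax\|_2^2\quad\text{for all }x\in\mathbb{R}^n. \tag{2.1}$$

**Proof.** The matrix $E=S^{\mathrm T}S-I$ has zero diagonal. For $p<q$, its entry $E_{pq}=\xi_p\xi_q\mathbf 1_{\{h(p)=h(q)\}}$ has mean square $1/d$. The product of two different such entries has mean zero, because some sign occurs in it exactly once. Hence every fixed symmetric matrix $B$ satisfies

$$\mathbb{E}\langle E,B\rangle^2=\frac4d\sum_{p<q}B_{pq}^2\le\frac2d\|B\|_F^2. \tag{2.2}$$

The space $W=\{AXA^{\mathrm T}:X=X^{\mathrm T}\in\mathbb{R}^{n\times n}\}$ has dimension at most $n(n+1)/2$. Summing (2.2) over an orthonormal basis of $W$ gives

$$\mathbb{E}\|P_WE\|_F^2\le\frac2d\dim W\le\delta\varepsilon^2.$$

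By Markov's inequality, $\|P_WE\|_F\le\varepsilon$ with probability at least $1-\delta$. For any $y=Ax$ we have $yy^{\mathrm T}\in W$, so on this event the Cauchy–Schwarz inequality gives

$$\bigl|\|Sy\|_2^2-\|y\|_2^2\bigr|=|\langle E,yy^{\mathrm T}\rangle|=|\langle P_WE,yy^{\mathrm T}\rangle|\le\varepsilon\|y\|_2^2.\qquad\square$$

To state the theorem, we attach to step $k$ the numbers

$$s_k=\frac{\|w^k\|_2^2}{\tilde M(i_{k+1})},\qquad \Gamma_k=\sum_{i\in[d]\setminus\{i_k,i_{k-1}\}}\tilde M(i).$$

Here $s_0=1$, and for $k\ge1$, $s_k$ is the squared sine of the angle between $\tilde a_{i_k}$ and $\tilde a_{i_{k+1}}$. As in [12] [14], let $\Delta$ be the largest squared sine of the angle between two nonzero rows of $\tilde A$, and put

$$\gamma_1=\max_{j\in[d]}\sum_{i\ne j}\tilde M(i),\qquad \gamma_2=\max_{j,l\in[d],\,j\ne l}\ \sum_{i\ne j,l}\tilde M(i).$$

**Theorem 2.2.** Let (1.1) be consistent with $A\neq0$, and let $S$ be as in Lemma 2.1. With probability at least $1-\delta$, the following holds for all $x^0\in\mathbb{R}^n$, where $\tilde x$ is the solution of (1.1) with $P_{N(A)}\tilde x=P_{N(A)}x^0$. Algorithm 1 is well defined, $\tilde r^k=0$ only if $x^k=\tilde x$, and every step performed satisfies

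$$\|x^{k+1}-\tilde x\|_2^2\le\left(1-(1-\varepsilon)\frac{\sigma_{\min}^2(A)}{s_k\Gamma_k}\right)\|x^k-\tilde x\|_2^2. \tag{2.3}$$

In particular, the generated iterates obey the bounds of ([14], Theorem 2.5):

$$\|x^1-\tilde x\|_2^2\le\left(1-\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2}\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right)\|x^0-\tilde x\|_2^2, \tag{2.4}$$

$$\|x^{k+1}-\tilde x\|_2^2\le\Bigl(\prod_{q=1}^k\rho_q\Bigr)\|x^1-\tilde x\|_2^2\qquad(k\ge1), \tag{2.5}$$

where $\rho_1=1-(1-\varepsilon)^2\dfrac{\sigma_{\min}^2(A)}{\Delta\gamma_1}$ and $\rho_q=1-(1-\varepsilon)^2\dfrac{\sigma_{\min}^2(A)}{\Delta\gamma_2}$ for $q\ge2$.

**Proof.** Fix any $S$ satisfying (2.1). Put $e^k=\tilde x-x^k$, so that $\tilde r^k=\tilde Ae^k$. The initial error lies in $N(A)^\perp=R(A^{\mathrm T})$, and every direction $w^k$ is a combination of rows of $A$. Hence $e^k\in R(A^{\mathrm T})$. On this space the eigenvalues of $A^{\mathrm T}A$ are at least $\sigma_{\min}^2(A)$, so

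$$\|\tilde r^k\|_2^2\ge(1-\varepsilon)\|Ae^k\|_2^2\ge(1-\varepsilon)\sigma_{\min}^2(A)\|e^k\|_2^2. \tag{2.6}$$

In particular, $\tilde r^k=0$ forces $x^k=\tilde x$.

We show by induction that $e^k$ is orthogonal to $\tilde a_{i_k}$ and $\tilde a_{i_{k-1}}$. For $k=0$ both vectors are zero. Assume the claim for $k$, suppose that step $k$ is performed, and write $j=i_{k+1}$. Since $\tilde a_j-w^k$ is a multiple of $\tilde a_{i_k}$, we have $\langle w^k,e^k\rangle=\tilde r^k_j$. This number is nonzero by the greedy choice, as $\tilde r^k\ne0$ and zero rows have zero residual. Thus $w^k\ne0$, and

$$e^{k+1}=e^k-\frac{\langle w^k,e^k\rangle}{\|w^k\|_2^2}\,w^k$$

is the orthogonal projection of $e^k$ onto $(w^k)^\perp$. It is orthogonal to $\tilde a_{i_k}$, because $e^k$ and $w^k$ are, and therefore also to $\tilde a_j$. This completes the induction.

The greedy choice gives $(\tilde r_i^k)^2\le\tilde M(i)(\tilde r_j^k)^2/\tilde M(j)$ for all $i\in[d]$. We sum over $i\ne i_k,i_{k-1}$, since the omitted rows have zero residual, and apply Pythagoras' theorem to the projection above:

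$$\|\tilde r^k\|_2^2\le\Gamma_k\frac{(\tilde r^k_j)^2}{\tilde M(j)}=s_k\Gamma_k\frac{\langle w^k,e^k\rangle^2}{\|w^k\|_2^2}=s_k\Gamma_k\bigl(\|e^k\|_2^2-\|e^{k+1}\|_2^2\bigr). \tag{2.7}$$

Thus $s_k\Gamma_k>0$, and (2.6) and (2.7) give (2.3).

Applying (2.1) to the coordinate vectors yields $s_0\Gamma_0=\|SA\|_F^2\le(1+\varepsilon)\|A\|_F^2$, which gives (2.4). Consecutive indices differ because $w^k\neq0$, so $s_1\Gamma_1\le\Delta\gamma_1$ and $s_q\Gamma_q\le\Delta\gamma_2$ for $q\ge2$. Hence each performed step $q\ge1$ satisfies $\|e^{q+1}\|_2^2\le\rho_q\|e^q\|_2^2$, where $\rho_q\ge0$ since $e^q\ne0$. Multiplying gives (2.5). $\square$

**Remark 2.3.** If the columns of $U$ are an orthonormal basis of $R(A)$, then $\|P_WE\|_F=\|U^{\mathrm T}EU\|_F$. Applying Markov's inequality to this quantity is the idea of [8] [9]. The calculation in [8] treats the diagonal and off-diagonal entries of $U^{\mathrm T}EU$ separately, uses orthonormality to remove cross terms, and then passes to eigenvalues. The dimension count replaces those steps. The variance bound (2.2) is a standard type of calculation; see [6] for the case of a single vector and ([15], Appendix B) for second moments of count sketch.

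Comparing the largest weighted residual with a weighted average is the argument of [3] [4] [12]. The orthogonality relations appear in [12], and the projection viewpoint in [13]. Here the projection formula gives well-definedness, both vanishing residuals and the error decrease together. In (2.6), the sketch is removed before any singular value is used, which makes the singular value comparison and row space lemma of [14] unnecessary.

**Remark 2.4.** The formulas for $\gamma_1$ and $\gamma_2$ printed in [14] have upper limit $m$, although $\tilde A$ has $d$ rows, and they omit the indices actually selected. We have used the maxima from [12]. If the selected indices are intended, the sums are $\Gamma_1$ and $\Gamma_k$, so (2.3) proves that version too.

## 3. Examples and Results

The algorithm is unchanged, and we refer to [14] for numerical experiments. The following examples are exact calculations. In both, $m>n\ge3$, the first $n$ rows of $A$ form the identity matrix, and the other rows are zero. The solution is $\tilde x=(1,\dots,1)^{\mathrm T}$, and $\sigma_{\min}(A)=1$.

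**Example One.** Suppose that $h(1),\dots,h(n)$ are distinct and $x^0=0$. The nonzero rows of $\tilde A$ are signed coordinate vectors, so each step corrects one coordinate and $\|x^k-\tilde x\|_2^2=n-k$. For $k=0,1,2$ we have $s_k=1$ and $\Gamma_k=n-k$. Therefore

$$\|x^{k+1}-\tilde x\|_2^2=\left(1-\frac{1}{s_k\Gamma_k}\right)\|x^k-\tilde x\|_2^2.$$

Apart from the factor $1-\varepsilon$, the bound (2.3) is attained in each of these steps.

**Example Two.** Suppose that two of $h(1),\dots,h(n)$ coincide. Then $\tilde Az=0$ for some $z\neq0$, and the method started at $\tilde x+z$ stops at a point that does not solve (1.1). The probability of avoiding such a collision is at most $\exp(-n(n-1)/(2d))$. For $\delta\le1/2$ we have $1-\delta\ge e^{-2\delta}$, so a guarantee for all starting points with probability $1-\delta$ requires

$$d\ge\frac{n(n-1)}{4\delta}.$$

For fixed $\varepsilon$, the sketch size in Theorem 2.2 therefore has the right order. This is the familiar collision obstruction for count sketch; compare ([16], Theorem 16).

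## 4. Conclusion

For a consistent system and a count sketch with at least $(n^2+n)/(\delta\varepsilon^2)$ rows, the convergence theorem for CS-MWRKO follows from two estimates of the sketched residual. The lower estimate (2.6) comes from a dimension count, and the upper estimate (2.7) from one orthogonal projection. Both hold for all steps and starting points on a single event of probability at least $1-\delta$.

## References

[1] Strohmer, T. and Vershynin, R. (2009) A Randomized Kaczmarz Algorithm with Exponential Convergence. *Journal of Fourier Analysis and Applications*, **15**, 262-278.

[2] McCormick, S.F. (1977) The Methods of Kaczmarz and Row Orthogonalization for Solving Linear Equations and Least Squares Problems in Hilbert Space. *Indiana University Mathematics Journal*, **26**, 1137-1150.

[3] Du, K. and Gao, H. (2019) A New Theoretical Estimate for the Convergence Rate of the Maximal Weighted Residual Kaczmarz Algorithm. *Numerical Mathematics: Theory, Methods and Applications*, **12**, 627-639.

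[4] Zhang, Y.J. and Li, H.Y. (2021) A Count Sketch Maximal Weighted Residual Kaczmarz Method for Solving Highly Overdetermined Linear Systems. *Applied Mathematics and Computation*, **410**, Article ID: 126486.

[5] Charikar, M., Chen, K. and Farach-Colton, M. (2002) Finding Frequent Items in Data Streams. *International Colloquium on Automata, Languages, and Programming*, 693-703.

[6] Thorup, M. and Zhang, Y. (2012) Tabulation-Based 5-Independent Hashing with Applications to Linear Probing and Second Moment Estimation. *SIAM Journal on Computing*, **41**, 293-331.

[7] Clarkson, K.L. and Woodruff, D.P. (2017) Low-Rank Approximation and Regression in Input Sparsity Time. *Journal of the ACM*, **63**, Article No. 54.

[8] Nelson, J. and Nguyen, H.L. (2012) OSNAP: Faster Numerical Linear Algebra Algorithms via Sparser Subspace Embeddings. arXiv:1211.1002.

[9] Meng, X. and Mahoney, M.W. (2012) Low-Distortion Subspace Embeddings in Input-Sparsity Time and Applications to Robust Linear Regression. arXiv:1210.3135.

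[10] Li, W.G., Wang, Q.F., Bao, W.D. and Liu, L. (2021) On Kaczmarz Method with Oblique Projection for Solving Large Overdetermined Linear Systems. arXiv:2106.13368.

[11] Needell, D. and Ward, R. (2013) Two-Subspace Projection Method for Coherent Overdetermined Systems. *Journal of Fourier Analysis and Applications*, **19**, 256-269.

[12] Wang, F., Li, W.G., Bao, W.D. and Liu, L. (2021) Greedy Randomized and Maximal Weighted Residual Kaczmarz Methods with Oblique Projection. arXiv:2106.13606.

[13] Su, Y., Han, D., Zeng, Y. and Xie, J. (2023) On Greedy Multi-Step Inertial Randomized Kaczmarz Method for Solving Linear Systems. arXiv:2308.00467.

[14] Zhang, P., Li, L.Y. and Zhang, P.P. (2022) A Count Sketch Maximal Weighted Residual Kaczmarz Method with Oblique Projection for Highly Overdetermined Linear Systems. *Advances in Pure Mathematics*, **12**, 260-270.

[15] Camaño, C., Epperly, E.N., Meyer, R.A. and Tropp, J.A. (2025) Faster Linear Algebra Algorithms with Structured Random Matrices. arXiv:2508.21189.

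[16] Nelson, J. and Nguyen, H.L. (2012) Sparsity Lower Bounds for Dimensionality Reducing Maps. arXiv:1211.0995.
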